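# Parallel Galton–Watson Process with Few States: the Optimal Time Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodini, Coti and David generate the critical binary Galton–Watson tree with independent tasks, in average parallel time $\Theta(\sqrt n)$ at size $n$. We determine how far this can be improved when each task carries one of $m$ states. Tasks still never communicate, and each creates a bounded number of tasks and leaves. For fixed $m$, and probabilities tuned to $n$, the best average time that can be guaranteed for all sizes up to $n$ is $n^{1/(2\lceil m/2\rceil)}$, within a factor $O(\log n)$. Thus a second state does not improve the exponent, a third lowers it to $1/4$, a fourth does not improve it, and so on. For the creation time of a uniform leaf, the bounds match within constants. We also show that the tuning is necessary, and that $\Theta(\log n)$ states are necessary and sufficient for logarithmic time.

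## I. Introduction

A Galton–Watson process grows a tree by letting individuals reproduce independently. This mechanism underlies Boltzmann sampling [6], and it is a natural candidate for parallel execution. Bodini, Coti and David [2] turned it into a task-parallel generator of binary trees. With unlimited processors, and thresholds 1 or 2 for spawning threads, their average time at size $n$ is $\Theta(\sqrt n)$. No threshold or scheduler can improve this order, because each node is created after its parent and the height is $\Theta(\sqrt n)$.

The attraction of their algorithm is that tasks remember nothing and never communicate. Without these constraints, polylogarithmic time is routine: shuffle a word, then apply the cycle lemma using parallel prefix sums. In this paper, tasks remain independent. We only allow each of them to carry one of $m$ states and to insert nodes inside a branch. The output must still be exactly the critical binary tree.

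We measure the largest average time over the sizes up to $n$, and let the sampler depend on $n$. For fixed $m$ and bounded fan-out, the optimal exponent of $n$ is $1/(2\lceil m/2\rceil)$:

| States | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Exponent | 1/2 | 1/2 | 1/4 | 1/4 | 1/6 | 1/6 |

The lower bound allows arbitrary real probabilities and arbitrary recursion between states. A moment argument gives the exponent $1/(m+1)$, and most of the work goes into raising it to $1/m$ for even $m$. For $m\ge3$ we do not determine the exact logarithmic factor in the total time.

Our construction iterates the decomposition of a tree along randomly marked leaves, due to Pitman and Winkel [12] and Duquesne and Winkel [7, §2.2]. Reducing depth by means of trees with a hole goes back to Brent [5]. Ganardi, Jeż and Lohrey [9] balance grammars that produce a single tree. The time and space of a given system of random tasks are studied in [4, 11]. Avis and Devroye [1] analyze top-down parallel search of Galton–Watson trees, and Bodini and Durand [3] give exact-size samplers that run in linear time. We know of no earlier trade-off between states and parallel time for a prescribed tree distribution.

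Section II describes the model and the algorithm. Section III analyzes the algorithm and proves the lower bounds. Section IV discusses work and random bits.

## II. Algorithms

Let $\mathrm{GW}(\delta)$ be the law of the plane tree in which a node is a leaf with probability $(1+\delta)/2$ and has two children otherwise. The target is $\mathrm{GW}(0)$. Its *size* $N$ is its number of leaves, and $\mathbb E z^N=1-\sqrt{1-z}$. Put
$$p_k=\mathbb P(N=k)\asymp k^{-3/2},\qquad q_k=\mathbb P(N>k)=[z^k](1-z)^{-1/2}\asymp(k+1)^{-1/2}.$$
Then $kp_k=q_{k-1}/2$ and $q_k\le k^{-1/2}$. Logarithms are natural, and $n\ge3$.

### A. Samplers with $m$ states

A *partial tree* is made of leaves $\bullet$, binary nodes $\langle\cdot,\cdot\rangle$ and *tasks*. Each task has one of $m$ states, which determines how many subtrees hang below it. A run starts from one task with no subtree, whose state may be random.

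In each round, every task is replaced by a partial tree with one slot for each of its subtrees. Replacements are independent, and their law depends only on the state. Nothing is copied or erased. A replacement contains at most $b$ tasks and leaves in total, where $b\ge3$ is fixed. We call these the *children* of the task. Ancestors and descendants always refer to this genealogy.

A sampler is *exact* if it stops almost surely and its output has law $\mathrm{GW}(0)$. Its *time* and its *delay* are
$$T_n=\max_{k\le n}\mathbb E[\text{number of rounds}\mid N=k],$$
$$D_n=\max_{k\le n}\mathbb E[\text{round in which a uniform leaf is created}\mid N=k].$$
Clearly $1\le D_n\le T_n$.

The process of [2] is the one-state sampler $X\to\bullet\mid\langle X,X\rangle$. Grouping its tasks into threads can only postpone them.

### B. The multilevel algorithm

Fix $r\ge1$ and $0<\delta\le1/2$. We use $2r-1$ states. The tasks $X_0,\dots,X_{r-1}$ have no subtree, and the tasks $Y_1,\dots,Y_{r-1}$ have one. Write $Y_0[x]=x$. Put $\delta_i=\delta$ for $i<r-1$, and $\delta_{r-1}=0$.

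**Algorithm 1.** Start from $X_i$ with probability $\delta^i(1-\delta_i)$, and apply these rules.

| Task | Replacement | Probability |
|---|---|---|
| $X_i$ | $Y_i[\bullet]$ | $(1+\delta_i)/2$ |
| $X_i$ | $Y_i[\langle X_i,X_i\rangle]$ | $(1-\delta_i)/2$ |
| $Y_i[x]$ | $Y_{i-1}[x]$ | $\delta$ |
| $Y_i[x]$ | $Y_{i-1}[\langle Y_i[x],X_{i-1}\rangle]$ | $(1-\delta)/2$ |
| $Y_i[x]$ | $Y_{i-1}[\langle X_{i-1},Y_i[x]\rangle]$ | $(1-\delta)/2$ |

**Lemma 1.** *Algorithm 1 is exact.*

*Proof.* A *comb* is a path of $j\ge0$ binary nodes, with probability $\delta(1-\delta)^j$. Each of them carries an independent $\mathrm{GW}(\delta)$ tree on a uniformly chosen side. Let $\mathcal E$ be the operation that inserts an independent comb above every node of a tree, including the root and the leaves.

We first recall the decomposition of [7]. Mark each leaf of a $\mathrm{GW}(0)$ tree with probability $\delta^2$. The tree contains a mark with probability $\delta$. Given that it contains none, its law is $\mathrm{GW}(\delta)$. Given that it contains one, its root is a leaf with probability $\delta/2$, has two marked subtrees with probability $\delta/2$, and otherwise has exactly one, on a uniform side. This is the recursion of $\mathcal E\,\mathrm{GW}(0)$. Hence
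$$\mathrm{GW}(0)=(1-\delta)\,\mathrm{GW}(\delta)+\delta\,\mathcal E\,\mathrm{GW}(0)=\sum_{i<r}\delta^i(1-\delta_i)\,\mathcal E^i\,\mathrm{GW}(\delta_i).$$

The order in which tasks are executed does not affect the output. Starting from $X_i$, execute all tasks $X_i$ first. This gives a $\mathrm{GW}(\delta_i)$ tree with a task $Y_i$ above each node. Next execute all tasks $Y_i$ and $X_{i-1}$. This applies $\mathcal E$ and leaves a task $Y_{i-1}$ above each node. Continuing, we obtain $\mathcal E^i\,\mathrm{GW}(\delta_i)$. ∎

## III. Complexity Analysis

We analyze Algorithm 1 with generating functions, and then turn to arbitrary samplers. The lower bounds use only the law of the output's size.

### A. Delay and time of the multilevel algorithm

Implied constants are absolute in this subsection. Let $x_i(z)$ and $y_i(z)$ be the probability generating functions of the number of leaves descending from $X_i$ and $Y_i$, with $y_0=1$. The rules give
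$$x_i=y_i\Big(\frac{1+\delta_i}{2}z+\frac{1-\delta_i}{2}x_i^2\Big),\qquad y_{i+1}=\delta y_i+(1-\delta)x_iy_iy_{i+1}.$$
Set $\omega_i=(1-\delta_i)x_iy_i$ and $R_i=1/(1-\omega_i)$. Solving, we get $R_i=(1-(1-\delta_i^2)zy_i^2)^{-1/2}$ and $y_{i+1}=\delta y_iR_i$. With $\rho_i=1-\delta^{2i}$ for $i<r$ and $\rho_r=1$, induction gives
$$y_i=\frac{\delta^i}{\sqrt{1-\rho_iz}},\qquad R_i=\sqrt{\frac{1-\rho_iz}{1-\rho_{i+1}z}}.$$

*1) Delay.* The creation round of a leaf is its number of ancestors, and ancestors with the same state are consecutive. Runs with a distinguished leaf have generating function $z/(2\sqrt{1-z})$. In it, each repetition of $X_i$, or of $Y_{i+1}$, along the ancestry has weight $\omega_i$. Counting the ancestors in that state replaces the factor $\sum_{j\ge1}\omega_i^{j-1}=R_i$ by $\sum_{j\ge1} j\omega_i^{j-1}=R_i^2$. The mean creation round at size $k$ is therefore at most
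$$\frac{2}{q_{k-1}}\sum_{i<r}[z^{k-1}]\frac{R_i(z)}{\sqrt{1-z}}.$$

For $i=r-1$, the coefficient equals $1-\sum_{1\le j<k}p_j\rho_{r-1}^j$, which is at most $\delta^{r-1}+q_{k-1}$.

For $i<r-1$, the coefficients of $R_i$ are nonnegative and sum to $1/\delta$. Those of $zR_i'/R_i$ are $(\rho_{i+1}^j-\rho_i^j)/2\le1/2$, so $[z^j]R_i\le1/(2\delta j)$. Splitting the convolution at $j=k/2$ bounds it by $O(k^{-1/2}/\delta)$. Thus
$$D_n\lesssim\delta^{r-1}\sqrt n+r/\delta.\tag{1}$$

*2) Time.* The tasks $X_{r-1}$ form a binary tree, possibly empty, with $Z$ leaves. Given $Z\ge1$, this tree is uniform. It is also independent of $N$, since $N-Z$ is a sum of $2Z-1$ independent variables with generating function $y_{r-1}$. Moreover
$$\mathbb E[Zz^N]=\delta^{r-1}\sum_jjp_jz^jy_{r-1}^{2j-1}=\frac{\delta^{2r-2}z}{2\sqrt{1-z}},$$
so $\mathbb E[Z\mid N=k]=\delta^{2r-2}k$. A uniform binary tree with $j$ leaves has mean height $O(\sqrt j)$ [8]. By Jensen's inequality, these tasks last $O(\delta^{r-1}\sqrt k)$ rounds on average.

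Give the other states the weights $(4/\delta)^{2i}$ for $X_i$ and $(4/\delta)^{2i-1}$ for $Y_i$. Executing such a task multiplies its expected weight by at most $1-\delta/2$. Its descendants therefore last more than $t$ rounds with probability at most $(4/\delta)^{2r}e^{-\delta t/2}$.

When $Z\le k$, all remaining tasks belong to at most $2k$ such families. Take a union bound, divide by $p_k$, and sum the tail over $t$. This gives
$$T_n\lesssim\delta^{r-1}\sqrt n+\frac{\log n+r\log(4/\delta)}{\delta}.\tag{2}$$

**Theorem 1.** *For suitable powers of two $\delta$, one for each bound, Algorithm 1 satisfies*
$$D_n\lesssim r\,n^{1/(2r)},\qquad T_n\lesssim\Big(1+\frac r{\log n}\Big)\,n^{1/(2r)}(\log n)^{1-1/r}.$$

*Proof.* In (1), take $n^{-1/(2r)}$ rounded down to a power of two. In (2), do the same with $(\log n/\sqrt n)^{1/r}$. ∎

### B. A lower bound for every number of states

Consider an exact sampler with $D_n<\infty$. Its genealogy is a branching process with types $1,\dots,m$ and a sterile type $0$ for leaves. Make any unreachable type sterile too.

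Let $M_{ij}$ be the mean number of children of type $j\ge0$ of a task of type $i\ge1$. Powers, inverses and eigenvalues always refer to the square part $i,j\ge1$. A process whose mean matrix has spectral radius greater than 1 survives with positive probability from some type [10, Ch. II]. So all eigenvalues of $M$ have modulus at most 1.

Mark each leaf independently with probability $s$. The output contains a mark with probability exactly $\sqrt s$. A fast sampler nearly keeps this property when its runs are truncated.

**Lemma 2.** *Discard part of the run, independently of the marks. Suppose that, given the run, a leaf created in round $d$ is lost with probability at most $\theta d$. Then the probability $U(s)$ that a marked leaf remains satisfies*
$$\big(1-\theta D_n-(ns)^{-1/2}\big)\sqrt s\le U(s)\le\sqrt s.$$

*Proof.* Given the run and the existence of a mark, a uniform marked leaf is a uniform leaf. The probability that it exists and is lost is at most
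$$\theta D_n\sum_{k\le n}p_k\big(1-(1-s)^k\big)+q_n\le\theta D_n\sqrt s+n^{-1/2}.\qquad∎$$

**Theorem 2.** *If $m\le\log n$, every exact sampler with $m$ states has $D_n\ge c\,m\,n^{1/(m+1)}$, where $c>0$ depends only on $b$.*

*Proof.* Stop after $t=\lceil6D_n\rceil$ rounds, so that Lemma 2 applies with $\theta=1/t$. Let $N_t$ count the leaves created. Put $\nu=\max(1,\max_i\mathbb E_iN_t)$, where $i$ is the initial type.

A leaf has at most $t$ ancestors, each with fewer than $b$ other children. Hence $\mathbb E N_t(N_t-1)\le bt\nu\,\mathbb EN_t$, and
$$(1-bt\nu s)\,s\,\mathbb EN_t\le U(s)\le s\,\mathbb EN_t.$$
At $s=1/(16bt\nu)$ this gives $U(s)\le U(4s)/3\le\frac23\sqrt s$. Lemma 2 then forces $ns\le36$, that is, $n\le576\,bt\nu$.

Let $\lambda=t/(t+m)$. The matrix $\mathrm{Id}-\lambda M$ has determinant at least $(1-\lambda)^m$, and its cofactors are at most $(1+b)^{m-1}$ in modulus. Therefore
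$$\mathbb E_iN_t\le b\lambda^{-t}\big((\mathrm{Id}-\lambda M)^{-1}\mathbf 1\big)_i\le m\big(e(1+b)(1+t/m)\big)^m.$$
It follows that $n\le(C(1+t/m))^{m+1}$ with $C=C(b)$, so $t+m\ge m\,n^{1/(m+1)}/C$.

Finally, $t\le7D_n$. Kraft's inequality in the genealogy gives $D_n\ge\log_bn$, so $m\le D_n\log b$. ∎

### C. Branching processes with a bounded Green matrix

For finer bounds, let each task fail independently with probability $\theta$, in which case it has no children. Lemma 2 applies. The new mean matrix is $(1-\theta)M$, and the eigenvalue bound gives $\operatorname{tr}(\mathrm{Id}-(1-\theta)M)^{-1}\le m/\theta$.

This motivates a definition. For $H\ge1$, an *$H$-system* is a branching process with $m$ types besides the leaves, and at most $b$ children per individual, such that:

- it starts from at most one individual, of type $i\ge1$ with probability $\pi_i$;
- its mean matrix, again written $M$, has a finite Green matrix $G=\sum_{t\ge0}M^t$ with $\operatorname{tr}G\le H$.

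A sampler with failures is an $(m/\theta)$-system. Deleting some types, with their descendants, turns an $H$-system into another one.

From type $i$, let $\chi_i$ be the mean number of leaves and $u_i(s)$ the probability of a mark. Put $\chi_0=1$, $u_0=s$, $\chi_*=\max_{i\ge0}\chi_i$ and $U=\sum_i\pi_iu_i$. Decomposing at the first individuals of type $l$ gives $G_{il}\chi_l\le G_{ll}\chi_i$, so
$$\sum_lG_{il}\chi_l\le H\chi_i.\tag{3}$$

Let $c$ range over the children of a task of type $i$. For a vector $x$ indexed by $0,\dots,m$, write $x_c$ for its coordinate at the type of $c$. Define
$$\Delta_i(x)=\mathbb E_i\Big[\sum_cx_c-1+\prod_c(1-x_c)\Big],\qquad Q_i(x)=\mathbb E_i\sum_{c<c'}x_cx_{c'}.$$
Then $u_i=(Mu)_i-\Delta_i(u)$. If each child succeeds independently with probability $x_c$, and $W$ counts the successes, then $\Delta_i=\mathbb E(W-1)_+$ and $Q_i=\mathbb E\binom W2$. Thus
$$\tfrac2bQ_i(x)\le\Delta_i(x)\le Q_i(x)\qquad(0\le x\le1).\tag{4}$$

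**Lemma 3.** *In an $H$-system:*

*(a) The $k$-th smallest of $\chi_1,\dots,\chi_m$ is at most $(bH)^k$.*

*(b) If $U(s)\le\sqrt s$ for all $s$, then $U(s)\le\frac23\sqrt s$ at $s=1/(16bH\chi_*)$.*

*(c) If $K\ge1$, and a type $i\ge1$ of largest mean has $u_i(s)\le\sqrt{Ks}$ for all $s$, then $\chi_*\le8bKH$.*

*Proof.* (a) Number the types $1,\dots,m$ by increasing mean, and let $\bar\chi=\max_{0\le j<k}\chi_j$. Every line from type $k$ to a leaf steps from a type $\ge k$ to a type $<k$. So $\chi_k\le b\bar\chi\sum_{l\ge k}G_{kl}$. Multiplying by $\chi_k$ and using (3) gives $\chi_k\le bH\bar\chi$.

For the other parts, $Q_l(\chi)\le b\chi_*\chi_l$. By (3) and (4),
$$0\le\chi_is-u_i(s)=\sum_lG_{il}\Delta_l(u)\le bH\chi_*\chi_is^2.$$
At $s'=1/(4bH\chi_*)$ we get $u_i(s')\ge\frac34\chi_is'$. Hence $U(s'/4)\le U(s')/3$, which proves (b). In (c), either $\chi_*=1$ or $\frac34\chi_*s'\le\sqrt{Ks'}$, and the bound follows. ∎

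A first consequence is that the probabilities must be tuned to $n$.

**Theorem 3.** *Every fixed exact sampler with finitely many states has $D_n=\Omega(\sqrt n)$.*

*Proof.* Each reachable state occurs with probability at least some $p>0$. So $u_i(s)\le\sqrt s/p$ without failures, and therefore also with them. Take $\theta=1/(6D_n)$ and $H=m/\theta$. Lemmas 2 and 3(b) give $n\le576\,bH\chi_*$, and Lemma 3(c) gives $\chi_*\le8bH/p^2$. ∎

### D. An even number of states

The plan is to isolate the type $B$ of largest mean. If the sampler were too fast, $B$ alone would have to produce the law $\sqrt s$ for very small $s$. Near the scale at which the other types begin to matter, $B$ would leave a deficit of order $s^{3/2}$. The contribution of the other types is concave in $s$, so it cannot match this deficit.

*1) Isolating one type.* Consider an $H$-system with $m\ge2$ and a type $B\ge1$ with $\chi_B=\chi_*$. Let $S=\{1,\dots,m\}\setminus\{B\}$. Write $v_k(s)$, $\chi'_k$ and $G'$ for the mark probabilities, means and Green matrix when $B$ is deleted.

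For $k\in S$, let $\eta_k$ be the mean number of first descendants of type $B$. Then $\eta_k=(M\eta)_k$ and $\eta_k\le\chi_k/\chi_B\le1$, with the conventions
$$(v_0,\chi_0',\eta_0)=(s,1,0),\qquad(v_B,\chi_B',\eta_B)=(0,0,1).$$

A *cycle* consists of one individual of type $B$ and all its descendants, stopping before any further $B$. We attach to it the following quantities:

- $g_k$, its mean number of individuals of type $k\ge1$, so that $g_B=1$;
- $\beta_k$, for $k\in S$, its mean number of individuals of type $k$ with no ancestor of type $k$;
- $\mu$, its mean number of leaves, and $I(s)$, its probability of containing a mark;
- $1-\gamma=(M\eta)_B$, the mean number of new cycles that it starts.

Thus $G_{BB}=1/\gamma\le H$ and $\chi_B=\mu/\gamma$. Finally, with $\mathbf 1_B$ the indicator of $B$, put
$$w=u_B,\qquad\bar u=\max_{k\in S\cup\{0\}}u_k,\qquad a=\sum_ig_iQ_i(\mathbf 1_B),\qquad\tau_k=\sum_{i\in S}G'_{ki}\eta_i.$$

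Counting the paths from $i$ to $i$ through $B$ gives $G_{ii}\ge\eta_ig_i/\gamma$. Also $g_i\ge\beta_kG'_{ki}$ for $i,k\in S$. Therefore
$$\beta_k\tau_k\le\sum_ig_i\eta_i\le\gamma H.\tag{5}$$

**Lemma 4.** *For all $s$,*
$$\gamma w+\max\big(\tfrac2b,\,1-bw\big)\,aw^2\le I\le\gamma w+aw^2+b\gamma H\bar uw.\tag{6}$$
*If $w,\bar u\le1/(2b)$, then for $l\in S$,*
$$0\le v_l+\eta_lw-u_l\le(m+1)\,b\,w\,\big(2+\max_{k\in S}\tau_k\big)\,u_l.\tag{7}$$

*Proof.* Let $d=v+\eta w-u$. We have $d_0=d_B=0$ and $u\ge v$, and a union bound gives $d\ge0$. Put $e_i=\Delta_i(u)-\Delta_i(v)$. Then $d_i=(Md)_i+e_i$ for $i\in S$. Since $I=(Mv)_B-\Delta_B(v)$, we get
$$I-\gamma w=(Md)_B+e_B=\sum_ig_ie_i.$$

Let $u^\circ$ be $u$ with its $B$-coordinate set to zero. Between $v$ and $u^\circ$, the derivative of the expression defining $\Delta_i$ with respect to one $x_c$ lies in $[0,b\bar u]$. So
$$0\le\Delta_i(u^\circ)-\Delta_i(v)\le b\bar uw\sum_{j\in S}M_{ij}\eta_j.$$
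Next, if $V$ is the number of children of type $B$,
$$\Delta_i(u)-\Delta_i(u^\circ)-\Delta_i(w\mathbf 1_B)=\mathbb E_i\Big[\Big(1-\prod_c(1-u^\circ_c)\Big)\big(1-(1-w)^V\big)\Big],$$
which lies in $[0,b\bar uwM_{iB}]$. Hence $0\le e_i-\Delta_i(w\mathbf 1_B)\le b\bar uw\eta_i$.

By (4) and the inequality $(W-1)_+\ge\binom W2-\binom W3$, the quantity $\Delta_i(w\mathbf 1_B)$ lies between $\max(2/b,1-bw)$ and $1$ times $w^2Q_i(\mathbf 1_B)$. Summing with weights $g_i$ and using (5) proves (6).

For (7), let $J$ be the Jacobian of $x\mapsto Mx-\Delta(x)$ at $u$:
$$J_{ij}=\mathbb E_i\sum_{c\text{ of type }j}\ \prod_{c'\ne c}(1-u_{c'}).$$
Then $M/2\le J\le M$. Also $(Ju)_i\le u_i$, because $(Ju)_i$ is the probability that exactly one child leads to a mark.

The Jacobian decreases as $x$ increases, so $u_i-v_i\ge(J(u-v))_i$ for $i\in S$. Consequently
$$d_i\le(Jd)_i+w\big((M-J)\eta\big)_i\le(Jd)_i+w\sum_{k=0}^mf_{ik}u_k,$$
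where
$$f_{ik}=\mathbb E_i\sum_{c'\text{ of type }k}\ \sum_{c\ne c'}\eta_c\le b\min(M_{ik},\eta_i).$$
Iterating, $d_l\le w\sum_ku_k\sum_{i\in S}\Gamma_{li}f_{ik}$, where $\Gamma\le G'$ is the Green matrix of $J$ restricted to $S$.

Let $h_{lk}$ be the total $J$-weight of the paths from $l$ that stay in $S$ until they first reach $k$, with $h_{ll}=1$. From $Ju\le u$ we get $h_{lk}u_k\le u_l$. Now split the paths counted in $\sum_i\Gamma_{li}f_{ik}$.

- Those avoiding $k$ contribute at most $2bh_{lk}$, since $f_{ik}\le2bJ_{ik}$.
- Those visiting $k$, which requires $k\in S$, contribute at most $bh_{lk}\tau_k$, since $f_{ik}\le b\eta_i$.

Summing over $k$ proves (7). ∎

*2) Induction on pairs of types.*

**Proposition 1.** *For every even $m\ge0$ there is $\varepsilon=\varepsilon(m,b)\in(0,1]$ with the following property. If an $H$-system with $m$ types has $U(s)\le\sqrt s$ on $[0,1]$, then $U(s)\le(1-\varepsilon)\sqrt s$ for some $s\in[\varepsilon H^{-m},1]$.*

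*Proof.* For $m=0$ we have $U=0$. Assume the result for $m-2$, with constant $\varepsilon'$, and suppose it fails for $m$. Then there is a sequence of systems, with $\varepsilon\to0$, such that
$$U(s)\ge(1-\varepsilon)\sqrt s\quad\text{on }[s_0,1],\qquad s_0=\frac{\varepsilon}{KH^2},\qquad K=H^{m-2}.$$
Limits are taken along this sequence, and finitely many of its terms may be discarded. Implied constants depend only on $m$ and $b$.

**Step 1: all types but one have small mark probabilities.** By Lemma 3(b), $1/(16bH\chi_*)<s_0$. Hence $\chi_*/(KH)\to\infty$. Let $B$ and $A$ be the types in $\{1,\dots,m\}$ of largest and second largest mean. Every other type, including $0$, has $\chi_k\lesssim K$ by Lemma 3(a). For these types, $u_k\le\min(1,\chi_ks)\lesssim\sqrt{Ks}$.

Delete $A$ and $B$. By induction, there is $s\ge\varepsilon'/K\ge s_0$ at which the remaining system has mark probability at most $(1-\varepsilon')\sqrt s$. So in the full system, $A$ or $B$ occurs with probability at least $(\varepsilon'-\varepsilon)\sqrt s\gtrsim K^{-1/2}$.

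A type $j$ that occurs with probability $p$ satisfies $pu_j\le U$. Thus $u_j(s)\lesssim\sqrt{Ks}$ for all $s$, with $j=A$ or $j=B$. Lemma 3(c) excludes $j=B$. Since $\mu\ge\chi_B/H$, we have shown
$$\bar u(s)\lesssim\sqrt{Ks}\quad(0\le s\le1),\qquad\mu/K\to\infty.\tag{8}$$

**Step 2: the scale at which cycles become nonlinear.** Put $\kappa(s)=1-I(s)/(\mu s)$. As $I$ is concave, $\kappa$ is nondecreasing. It is continuous, with $\kappa(0+)=0$ and $\kappa(1)\to1$. Choose $s_*$ with $\kappa(s_*)=1/2$. From $I\le b\bar u$ and (8),
$$s_*\lesssim K/\mu^2,\qquad\bar u(s_*)\to0.\tag{9}$$

Fix $k\in S$. By Lemma 3(a), applied to the $m-2$ types of $S\setminus\{k\}$, a cycle has $O(K)=o(\mu)$ leaves on average with no ancestor of type $k$. So $I(s)\le\beta_kv_k(s)+o(\mu)s$. We also have $\beta_k\chi_k'\le\mu$. For $s\le s_*$ it follows that
$$\beta_kv_k(s)\ge\mu s/3,\qquad\chi'_ks/3\le v_k(s)\le\chi_k's.\tag{10}$$

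By (4) and (10), on this range,
$$\kappa(s)\mu s=\mu s-I(s)=\sum_ig_i\Delta_i(v)\asymp s^2\sum_ig_iQ_i(\chi').$$
Let $\chi'_*=\max_{k\ge0}\chi_k'$. By (3), the last sum is at most
$$b\chi'_*\Big(\mu+\sum_{i\in S}g_i\chi'_i\Big)\le b\chi'_*(1+H)\mu.$$
Lemma 3(c), applied to $S$ with (8), gives $\chi'_*\lesssim KH$. Comparing with $\kappa(s_*)=1/2$, we obtain
$$\kappa(s)\asymp s/s_*\quad(s\le s_*),\qquad s_*\gtrsim\frac1{KH^2},\qquad s_0/s_*\to0.\tag{11}$$

Let $L=\sum_k\pi_kv_k$ and $\psi=\sum_k\pi_k\eta_k$. By (10) and $L(s_*)\le\sqrt{s_*}$,
$$L(s)\le3s/\sqrt{s_*}.\tag{12}$$

Put $\xi(s)=\gamma H\bar uw/(\mu s)$. By (5) and (10), $w\tau_k\le3\xi$ for $s\le s_*$. Lemma 4 now gives the following. Along any sequence of points $s\in[s_0,s_*]$ at which $w\to0$ and $\xi\to0$,
$$\gamma w+aw^2=(1-\kappa(s)+o(1))\,\mu s,\qquad L+\psi w=(1+o(1))\sqrt s.\tag{13}$$

**Step 3: the smallest scale determines $\gamma$ and $\psi$.** Take $s\in\{s_0,4s_0\}$. Then $H\bar u\lesssim\sqrt\varepsilon$. By (6), $\gamma w\le I\le\min(b\bar u,\mu s)$. Hence $w\le bH\bar u\to0$ and $\xi\le H\bar u\to0$, so (13) applies.

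At these points $\kappa\to0$ and $L=o(\sqrt s)$, by (11) and (12). The second equation in (13) thus gives $w(4s_0)\sim2w(s_0)$. Let
$$\alpha=\frac{\gamma w(s_0)}{\mu s_0},\qquad\alpha'=\frac{aw(s_0)^2}{\mu s_0}.$$
The first equation in (13), at $s_0$ and at $4s_0$, gives $\alpha+\alpha'\to1$ and $\alpha/2+\alpha'\to1$. So $\alpha\to0$ and $\alpha'\to1$. In particular $a>0$, and
$$\psi\sim\sqrt{a/\mu},\qquad\gamma=o\big(\sqrt{a\mu s_0}\big).\tag{14}$$
Since $\gamma\ge1/H$, we also get $a\mu/K\to\infty$.

**Step 4: the contradiction.** For $s\in[s_0,s_*]$, (6) gives $w\lesssim\sqrt{\mu s/a}$. By (8), (9) and (14), uniformly on this interval,
$$w\lesssim\sqrt{\frac K{a\mu}}\to0,\qquad\frac{\gamma w}{\mu s}=o\Big(\sqrt{\frac{s_0}s}\Big),\qquad\xi=o\big(H\sqrt{Ks_0}\big)\to0.$$
So (13) holds throughout, with the term $\gamma w$ negligible. Eliminating $w$ by means of (14),
$$\frac{L(s)}{\sqrt s}=1-\sqrt{1-\kappa(s)}+o(1).$$

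Fix $\sigma\in(0,1)$. By (11), $\sigma s_*\ge s_0$ eventually. Since $L$ is concave and $L(0)=0$, we have $L(\sigma s_*)\ge\sigma L(s_*)$. Therefore
$$\sqrt\sigma\,\big(1-2^{-1/2}\big)\le\kappa(\sigma s_*)+o(1)\le C\sigma+o(1),$$
where $C$ comes from (11) and does not depend on $\sigma$. This is false for small $\sigma$. ∎

### E. The optimal trade-off

**Theorem 4.** *Fix $m\ge1$ and $b\ge3$, and let $r=\lceil m/2\rceil$. Take infima over exact samplers with at most $m$ states, which may depend on $n$. Then*
$$\inf D_n\asymp n^{1/(2r)},\qquad n^{1/(2r)}\lesssim\inf T_n\lesssim n^{1/(2r)}(\log n)^{1-1/r},$$
*with constants depending only on $m$ and $b$.*

*Proof.* The upper bounds are Theorem 1. Since $T_n\ge D_n\ge1$, it remains to bound $D_n$ from below for large $n$. For odd $m$, use Theorem 2.

For even $m$, take $\varepsilon$ from Proposition 1, and let tasks fail with probability $\theta=\varepsilon/(2D_n)$. This gives an $H$-system with $H=2mD_n/\varepsilon$. Proposition 1 and Lemma 2 provide $s\ge\varepsilon H^{-m}$ with $(ns)^{-1/2}\ge\varepsilon/2$. Hence $n\le4\varepsilon^{-3}H^m$. ∎

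The constants in Theorems 1 and 2 do not depend on the number of states, so we may also let that number grow.

**Theorem 5.** *Fix $b\ge3$, and consider exact samplers that may depend on $n$. Uniformly for odd $m\le\log n$, the least delay with $m$ states is $\Theta(m\,n^{1/(m+1)})$. With $m(n)$ states:*

- *time $O(\log n)$ is attainable if and only if $m(n)=\Omega(\log n)$;*
- *time $(\log n)^{O(1)}$ is attainable if and only if $m(n)=\Omega(\log n/\log\log n)$.*

*Proof.* The first claim combines Theorems 1 and 2. For sufficiency in the other two, use Theorem 1 with $r=\min(\lceil m/2\rceil,\lfloor\log n\rfloor)$.

For necessity, we may assume $m\le\log n$. Put $x=\log n/(m+1)$. Theorem 2 gives $T_n\gtrsim(e^x/x)\log n$. This forces $x=O(1)$ in the first case and $x=O(\log\log n)$ in the second. ∎

## IV. Implementation Details

### A. Memory and work

A task of Algorithm 1 stores its state and the place in the tree that it must fill. It never reads a size, a depth or another task's result.

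Each execution either creates a node or lowers the index of the task $Y_i$ standing above a node. That index is at most $r-1$ when the node is created. A tree with $N$ leaves therefore costs at most $r(2N-1)$ executions. In particular, the three-state sampler reaches time $O(n^{1/4}\sqrt{\log n})$ with at most twice as many executions as the process of [2].

### B. Random bits

Our model charges one round for each rule. The values of $\delta$ in Theorem 1 have the form $2^{-j}$. An event of probability $\delta$ is drawn by reading fair bits until a 1 or $j$ zeros have appeared, and one more bit then selects the rule. A rule thus uses at most three fair bits on average, which the per-thread buffers of [2] can supply.
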